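# A Few Assays Suffice: Identifiability of Bilinear Protein-Molecule Binding with a Shared Sparse Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based virtual screening scores a protein-molecule pair by masked inner products of latent concepts. Li, Tian and Zhang showed that one binder-only distribution cannot identify these concepts, however sparse the mask. Training data, however, come from many assays. We ask how many assays are needed when they share the support of the mask but weight its entries differently. The existing sparsity argument would need one assay per active entry. For generic weights, we establish three results:

(i) the number of assays is at least $\max\{\rho_M,\rho_P\}$, where $\rho_M$ and $\rho_P$ are matching ratios that quantify the antichain condition;

(ii) for every antichain support, $\lceil\rho_M\rceil+\lceil\rho_P\rceil+1$ assays suffice, and this bound is attained;

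(iii) for a large random square support with a fraction $q$ of zeros, the sharp threshold is $2/q$ assays.

Thus three assays identify arbitrarily many concepts under a typical support of density below $1/3$, whereas two never suffice unless the support is a matching. The results allow unknown supports, arbitrary measurable encoders and vector-valued concept tokens.

## 1 Introduction

A screening model is easier to interpret and reuse if the data determine its latent concepts. CausalBind [1] studies this requirement when only binders are observed. It models binding as a collider driven by a sparse set of interactions between molecule concepts and protein concepts.

The theory in [1] leaves the most practical case without a component-wise guarantee. Fast retrieval uses an inner product, and such bilinear interactions are non-identifiable [1, Theorem 1]. The positive result [1, Theorem 2] needs scalar concepts, a non-bilinear compatibility function, and the assumption that competing concepts are affine in the true ones. Its combinatorial core [1, Lemma 1] shows that an antichain support is recovered from any family of matrices that *spans* all matrices with that support. Similar spanning assumptions underlie other sparsity-based results [2, 3]. See App. A1 for extended related work.

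One matrix is therefore too few, and one matrix per active entry is enough. The range in between is relevant because the corpus of [1] is organized by assay. Assay conditions may change the strength of an interaction without changing which concepts interact. This leads to our question: **how many assays make the bilinear model identifiable?**

Our contributions are as follows. (i) We give lower bounds on this number for every support. (ii) We determine it within one by a rank test, and within a factor of about two by a matching condition. (iii) We find the sharp threshold for random supports, where a constant replaces the order $K^2$ matrices required by spanning for $K$ concepts.

## 2 Theoretical Analysis: Bilinear Binding across Assays

### 2.1 Causal Model: One Support, Several Assays

An observed molecule $x^M$ has concepts $\mathbf c^M=(c^M_1,\dots,c^M_m)$, and an observed protein $x^P$ has concepts $\mathbf c^P=(c^P_1,\dots,c^P_n)$. Each concept is a token in $\mathbb R^d$. The dimensions $m,n\ge2$ and $d\ge1$ are given.

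Assay $t\in[T]$ has a mask $\mathcal M^t\in\mathbb R^{m\times n}$. All masks are positive on a common unknown support $S$ and zero on its complement $Z$. We write $\mathcal M=(\mathcal M^1,\dots,\mathcal M^T)$, and $\mathbb R^S$ for the matrices vanishing on $Z$. "Almost every $\mathcal M$" refers to Lebesgue measure on the $T|S|$ weights.

**Assumption 1 (Shared concepts).** The concepts of each modality are measurable functions of its observation, and these functions do not depend on $t$.

**Assumption 2 (Log-linear selection).** The modalities are independent before selection, and the binders of assay $t$ have density
$$p_t^{\mathcal D}(x^M,x^P)\propto p_t(x^M)\,p_t(x^P)\exp\Big(\sum_{i,j}\mathcal M^t_{ij}\langle c^M_i,c^P_j\rangle\Big).$$

**Assumption 3 (Coverage).** The unknown priors $p_t$ are positive densities with respect to reference measures that do not depend on $t$. Neither $\mathbf c^M\in\mathbb R^{md}$ nor $\mathbf c^P\in\mathbb R^{nd}$ lies almost everywhere in an affine hyperplane.

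A *competitor* is a model with the same dimensions that satisfies these assumptions and induces the same $T$ distributions. Its masks $\widetilde{\mathcal M}^t$ may have arbitrary signs, and their supports may depend on $t$.

**Definition 1 (Identifiability).** The model is *identifiable* if every competitor with $\sum_t\|\widetilde{\mathcal M}^t\|_0\le T|S|$ satisfies the following, after its concepts are permuted and rescaled. Its masks equal the true masks, and almost everywhere
$$c^M_i=F^M_i\tilde c^M_i+\text{const},\qquad c^P_j=F^P_j\tilde c^P_j+\text{const},$$
for invertible $d\times d$ matrices with $(F^M_i)^\top F^P_j=\mathrm{Id}$ whenever $(i,j)\in S$. The *assay number* $T^*(S)$ is the least $T$ for which the model is identifiable for almost every $\mathcal M$.

For $d=1$ this is component-wise identifiability. For $d>1$, the remaining changes of basis inside tokens are invisible to inner products.

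Let $R_i$ and $C_j$ be the row and column supports of $S$. We define the *antichain ratios*
$$\rho_M=\max_{i}\ \max_{\emptyset\ne I\subseteq[m]\setminus\{i\}}\frac{|I|}{\big|\bigcup_{k\in I}R_k\setminus R_i\big|},\qquad \rho_P=\max_{j}\ \max_{\emptyset\ne J\subseteq[n]\setminus\{j\}}\frac{|J|}{\big|\bigcup_{l\in J}C_l\setminus C_j\big|}.$$
Both are finite exactly when no row support contains another and no column support contains another. This is the antichain condition of [1], and we then call $S$ an *antichain support*.

Finally, consider pairs $X\in\mathbb R^{m\times m}$, $Y\in\mathbb R^{n\times n}$ with zero diagonals. They form a space of dimension $D=m(m-1)+n(n-1)$. On this space define
$$L_{\mathcal M}(X,Y)=\big((X\mathcal M^t+\mathcal M^tY)|_Z\big)_{t\in[T]}.$$
This map records how an infinitesimal mixing of concepts disturbs the zeros. Diagonal entries of $X$ and $Y$ would contribute nothing. We call $\mathcal M$ *rigid* if $L_{\mathcal M}$ is injective. Let $\tau(S)$ be the least $T$ for which some tuple in $(\mathbb R^S)^T$ is rigid. For $T\ge\tau(S)$, almost every tuple is then rigid.

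### 2.2 Identifiability Results

> **Theorem 1 (Non-identifiability from too few assays).** If $T<\tau(S)$, then almost every $\mathcal M$ has a continuum of competitors that mix the true concepts and whose masks are positive on the same support $S$. Moreover,
> $$\tau(S)\ge\max\{\rho_M,\ \rho_P,\ D/|Z|\}.$$
> In particular, $T^*(S)=\infty$ if the antichain condition fails, and $T^*(S)\ge3$ unless $S$ is a perfect matching.

**Remark 1.** For a matching, two assays suffice by the classical uniqueness theorem for PARAFAC [5]. No other support shares this property. The proof is in App. A2.3.

> **Theorem 2 (Identifiability under every antichain support).** Let $S$ be an antichain support. For every $T\ge\tau(S)+1$, the model is identifiable for almost every $\mathcal M$. Moreover, $\tau(S)\le\lceil\rho_M\rceil+\lceil\rho_P\rceil$. Hence $T^*(S)\in\{\tau(S),\tau(S)+1\}$ and
> $$\max\{\rho_M,\rho_P\}\ \le\ T^*(S)\ \le\ \lceil\rho_M\rceil+\lceil\rho_P\rceil+1 .$$
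> The upper bound is attained by the off-diagonal $K\times K$ support, for every $K\ge3$.

**Remark 2.** The assay number is governed by how much the concepts' sets of partners overlap. Suppose every concept has $\Delta$ partners, and two concepts of the same modality share at most $\omega<\Delta$ of them. Double counting gives $\rho_M,\rho_P\le\Delta/(\Delta-\omega)$. So five assays suffice whenever $\omega\le\Delta/2$, for any degree and any number of concepts. The rounded ratios can be computed by bipartite matching, and $\tau(S)$ by evaluating the rank of $L_{\mathcal M}$ at random weights. The proof is in App. A2.4.

> **Theorem 3 (Sharp threshold under random supports).** Fix $q\in(0,1)$ and $T$. Let $m=n=K$, and place each position in $Z$ independently with probability $q$. With probability tending to one as $K\to\infty$:
>
> - if $Tq>2$, the model is identifiable for almost every $\mathcal M$;
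> - if $Tq<2$, it is non-identifiable for almost every $\mathcal M$.
>
> Hence $T^*(S)=\lceil 2/q\rceil$ with high probability whenever $2/q$ is not an integer.

**Remark 3.** The antichain mask highlighted in [1] has 20.5% zeros and about 13,000 active entries, so a spanning family would have about 13,000 members. For large random supports of that density, the assay number is ten. The proof is in App. A2.5.

**From theory to implementation.** These results cover the inner product between vector tokens used in [1], and they prove the affine relation between competing concepts that is assumed there. The one architectural change they require is a separate weight matrix for each of a few assays.

## 3 Conclusion

Bilinear binding concepts become identifiable once interaction strengths vary generically across enough assays. The antichain condition decides whether any number of assays is enough, and its quantitative form determines that number within a factor of about two. For random supports, the threshold depends only on the fraction of zeros.

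# Appendix

## A1 Extended Related Work

**Causal representation learning.** The closest result is [1, Lemma 1], which builds on [2, 3]. Applied to assay masks, it requires $T\ge|S|$. Morioka and Hyvärinen [4] identify pairwise interactions between groups of latent variables. Their main theorem needs a non-factorizable cross-derivative, which excludes the scalar bilinear model.

**Tensors with sparse cores.** After Lemma 1, our problem concerns a Tucker2 decomposition whose core slices share a support. Whether the zeros of a core determine the components is a longstanding question [8], studied for particular formats in [6, 7]. Brooksbank et al. [9] treat patterns that arise from derivations of the tensor. Matching conditions appear in [10], where the sparsity is in the factor matrix. We know of no earlier bounds that determine the number of slices up to a constant factor for every shared support.

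**Sources of techniques.** The first part of Lemma 1 is the usual linear identifiability argument [11]. Comparing tangent spaces at two solutions, as in Lemma 2, comes from tensor identifiability and global rigidity [12, 13]. The principle that one further generic measurement turns local uniqueness into global uniqueness appears in [14]. Lemma 3 is a dimension count of the kind used in [15].

## A2 Theoretical Framework: Rigidity and Identifiability

We view a tuple of matrices also as one matrix with entries $\mathcal M_{kl}\in\mathbb R^T$. Then $W\otimes e_t$ denotes the tuple with $W$ in slice $t$ and zeros elsewhere. A *monomial* matrix is a permutation matrix times an invertible diagonal matrix.

### A2.1 From Distributions to Matrices

Call $\mathcal M$ *uniquely sparsest* if, whenever $\mathcal M^t=PN^tQ$ for all $t$ with $P,Q$ invertible and $\sum_t\|N^t\|_0\le T|S|$, the matrices $P$ and $Q$ are monomial.

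**Lemma 1.** If $\mathcal M$ is rigid and uniquely sparsest, then the model is identifiable.

*Proof.* Suppose $x^\top\mathcal M^t=0$ for all $t$. Rigidity, applied to the off-diagonal part of $e_ix^\top$, gives $x_k=0$ for $k\ne i$. Since $i$ is arbitrary and $m\ge2$, we get $x=0$. So $[\mathcal M^1|\cdots|\mathcal M^T]$ has full row rank. The same holds for the transposed masks.

In each assay, the score of a competitor differs from the true score by some $\alpha_t(x^M)+\beta_t(x^P)$ almost everywhere. By Fubini's theorem we can choose reference observations at which double centring cancels these terms. Let $u,v,\tilde u,\tilde v$ be the concept vectors minus their reference values. Then, almost everywhere,
$$u^\top(\mathcal M^t\otimes\mathrm{Id}_d)\,v=\tilde u^\top(\widetilde{\mathcal M}^t\otimes\mathrm{Id}_d)\,\tilde v .$$
By Assumption 3, there are proteins for which this holds for almost every molecule and whose vectors $v$ form a basis. Full row rank then gives $u=F^M\tilde u$ for a square matrix $F^M$. It is invertible because the values of $u$ span. Likewise $v=F^P\tilde v$, and so
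$$\widetilde{\mathcal M}^t\otimes\mathrm{Id}_d=(F^M)^\top(\mathcal M^t\otimes\mathrm{Id}_d)F^P .$$

Thus the direct sum of $d$ copies of $\widetilde{\mathcal M}$ is equivalent to the direct sum of $d$ copies of $\mathcal M$. By the Krull–Schmidt theorem, the indecomposable summands of a matrix tuple are unique up to order and simultaneous equivalence. Hence $\mathcal M^t=P\widetilde{\mathcal M}^tQ$ for some invertible $P,Q$, which must be monomial. After permuting and rescaling the competitor's concepts, we may assume $\widetilde{\mathcal M}=\mathcal M$.

Expand $(F^M)^\top=\sum_{a,b}X_{ab}\otimes E_{ab}$ and $(F^P)^{-1}=\sum_{a,b}Y_{ab}\otimes E_{ab}$ in the $d\times d$ matrix units. The last display becomes $X_{ab}\mathcal M^t=\mathcal M^tY_{ab}$. By rigidity, every $X_{ab}$ and $Y_{ab}$ is diagonal. So $F^M$ and $F^P$ act token by token. Block $(i,j)\in S$ of the display gives $(F^M_i)^\top F^P_j=\mathrm{Id}$. ∎

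### A2.2 From Rigidity to Uniqueness

For $Z'\subseteq Z$, let $\mathcal C(Z')\subseteq\mathbb C^{Z'}\otimes\mathbb C^T$ be the Zariski closure of the cone
$$\{\,W|_{Z'}\otimes e_t:\ \operatorname{rank}W\le1,\ t\in[T]\,\}.$$
We use four elementary properties.

- Each element is supported in one slice.
- Restricting to fewer positions maps these cones into each other.
- If $Z'\subseteq G\times J$, then $\dim\mathcal C(Z')\le|G|+|J|$.
- If $Z'=G\times J$, taking the closure adds nothing.

Call a complex linear map $\Lambda$ into $\mathbb C^{Z'}\otimes\mathbb C^T$ *firm* if $\Lambda v\in\mathcal C(Z')$ only for $v=0$. Firmness is Zariski open in $\Lambda$, because the non-firm maps are the projection of a closed set along a projective space. So if $L_{\mathcal M}$ is firm for one complex tuple supported in $S$, it is firm for almost every real one. Firm maps are injective.

**Lemma 2.** If $L_{\mathcal M}$ is firm for almost every $\mathcal M$, then almost every $\mathcal M$ is uniquely sparsest.

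*Proof.* There are finitely many choices of supports $\widetilde S_1,\dots,\widetilde S_T$ with $\sum_t|\widetilde S_t|\le T|S|$, so we fix one. Consider the triples $(P,Q,N)$ with $P,Q$ invertible, $N^t\in\mathbb R^{\widetilde S_t}$ and $PN^tQ\in\mathbb R^S$. They form a semialgebraic set, hence a finite union of smooth manifolds [16]. By Sard's theorem, almost every $\mathcal M\in(\mathbb R^S)^T$ is a regular value of $(P,Q,N)\mapsto(PN^tQ)_t$ on each of these manifolds.

Take such an $\mathcal M$ with $L_{\mathcal M}$ firm, and any preimage $(P,Q,N)$. Let $\mathcal O=\{(X\mathcal M^t+\mathcal M^tY)_t\}$, with $X,Y$ unrestricted, and put
$$\mathcal T=\mathcal O+(\mathbb R^S)^T,\qquad\widetilde{\mathcal T}=\mathcal O+\bigoplus_tP\,\mathbb R^{\widetilde S_t}Q .$$
The differential at $(P,Q,N)$ takes values in $\widetilde{\mathcal T}$. Regularity therefore gives $\mathcal T\subseteq\widetilde{\mathcal T}$.

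Rigidity gives $\dim\mathcal T=D+T|S|$. On the other hand,
$$P^{-1}\widetilde{\mathcal T}Q^{-1}=\{(XN^t+N^tY)_t\}+\bigoplus_t\mathbb R^{\widetilde S_t},$$
and the diagonal parts of $X,Y$ contribute only to the second summand. So $\dim\widetilde{\mathcal T}\le D+\sum_t|\widetilde S_t|$, which forces $\mathcal T=\widetilde{\mathcal T}$.

For $(k,l)\in\widetilde S_t$, the rank-one matrix $W=PE_{kl}Q$ thus satisfies $W\otimes e_t\in\mathcal T$. Restricting to $Z$ shows that $W|_Z\otimes e_t$ lies in the image of $L_{\mathcal M}$. Firmness gives $W|_Z=0$. Hence $P\,\mathbb R^{\widetilde S_t}Q\subseteq\mathbb R^S$.

For any diagonal matrix $\Gamma$, it follows that $(P\Gamma P^{-1})\mathcal M^t=P\Gamma N^tQ\in\mathbb R^S$ for all $t$. By rigidity, $P\Gamma P^{-1}$ is diagonal. A matrix that normalizes the diagonal matrices is monomial. The argument for $Q$ is symmetric. ∎

### A2.3 Theorem 1: Non-Identifiability from Too Few Assays

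*Proof.* Consider $(P,Q,N)\mapsto(PN^tQ)_t$ on $\mathrm{GL}(m)\times\mathrm{GL}(n)\times(\mathbb R^S)^T$. Its differential has rank $T|S|+\operatorname{rank}L_N$. For almost every $\mathcal M$, this rank is constant near $(\mathrm{Id},\mathrm{Id},\mathcal M)$. The fibre through that point is then locally a manifold, whose tangent space is the kernel of the differential.

If $T<\tau(S)$, choose a nonzero $(X,Y)\in\ker L_{\mathcal M}$. The fibre contains a curve $(P_s,Q_s,N_s)$ with $(\dot P_0,\dot Q_0)=(X,Y)$. For small $s\ne0$, the masks $N_s^t$ are positive on $S$, and $P_s$ or $Q_s$ is not monomial. The concepts $(P_s^\top\otimes\mathrm{Id}_d)\mathbf c^M$ and $(Q_s\otimes\mathrm{Id}_d)\mathbf c^P$, with masks $N_s^t$, reproduce every score. These are the required competitors.

Injectivity of $L_{\mathcal M}$ requires $T|Z|\ge D$. Also, the unknowns $X_{ik}$ with $k\in I$ occur only at positions $(i,j)$ with $j\in\bigcup_{k\in I}R_k\setminus R_i$. Each position supplies $T$ equations, so injectivity requires $T\ge\rho_M$. Symmetrically, it requires $T\ge\rho_P$.

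Finally, an antichain support has no empty row or column. Hence
$$D-2|Z|=(m-n)^2+2|S|-m-n$$
is positive unless $m=n=|S|$, in which case $S$ is a perfect matching. ∎

### A2.4 Theorem 2: Identifiability under Every Antichain Support

#### Proof Sketch

Each zero gives equations in both $X$ and $Y$, and the two contributions may cancel. We separate them by confining the entries of each row to a subspace of $\mathbb R^T$. The contribution of $Y$ then stays in that subspace, so the complementary directions constrain $X$ alone. Hall's theorem supplies enough equations on each side.

#### Full Proof of Theorem 2

**Step 1: One further assay.** Let $T\ge\tau(S)+1$. For almost every $\mathcal M$, any $T-1$ of its masks are rigid. If $L_{\mathcal M}(X,Y)\in\mathcal C(Z)$, then $T-1$ slices of $L_{\mathcal M}(X,Y)$ vanish, so $X=Y=0$. Thus $L_{\mathcal M}$ is firm, and Lemmas 1 and 2 give identifiability.

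**Step 2: Separating the modalities.** Let $r=\lceil\rho_M\rceil$, $s=\lceil\rho_P\rceil$ and $T=r+s$. Consider tuples of the form
$$\mathcal M_{kl}=\Theta_kz_{kl},\qquad\Theta_k\in\mathbb R^{T\times s},\quad z_{kl}\in\mathbb R^s,\quad z_{kl}=0\text{ on }Z.$$
At $(i,j)\in Z$, the equation $L_{\mathcal M}(X,Y)=0$ reads
$$\sum_{k\ne i}X_{ik}\mathcal M_{kj}+\Theta_iy_{ij}=0,\qquad\text{where }y_{ij}=\sum_{l\ne j}z_{il}Y_{lj}.$$
So $\mathcal M$ is rigid if the following hold for all $i$ and $j$.

- **(a$_i$)** With the $y_{ij}$ treated as free unknowns, the equations of row $i$ have only the zero solution.
- **(b$_j$)** The equations $\sum_{l\ne j}z_{il}Y_{lj}=0$, over all $i$ with $(i,j)\in Z$, have only the zero solution.

Each condition is Zariski open in $(\Theta,z)$. It therefore suffices to satisfy each one separately.

**Step 3: Matchings.** For (a$_i$), apply Hall's theorem with $r$ copies of each column outside $R_i$. It gives a map $k\mapsto j(k)\in R_k\setminus R_i$ on $[m]\setminus\{i\}$ whose fibres have size at most $r$. Let $\Theta_i$ have columns $e_{r+1},\dots,e_T$. For $k\ne i$, choose the parameters of row $k$ so that its only nonzero entry is $\mathcal M_{k,j(k)}\in\{e_1,\dots,e_r\}$, using distinct vectors within each fibre. Every unknown then appears alone in some equation.

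For (b$_j$), Hall's theorem gives a map $l\mapsto i(l)\in C_l\setminus C_j$ on $[n]\setminus\{j\}$ whose fibres have size at most $s$. Let the $z_{i(l),l}$ be standard basis vectors, distinct within each fibre, and set all other $z_{il}$ to zero. Again every unknown appears alone in some equation. Hence $\tau(S)\le r+s$.

**Step 4: Sharpness.** Let $S$ be the off-diagonal $K\times K$ support with $K\ge3$. Then $\rho_M=\rho_P=K-1$ and $D/|Z|=2K-2$. It remains to show that $T=2K-2$ fails on an open set of positive masks.

Put $u=(1,\varepsilon,\dots,\varepsilon)^\top$ and $v=(1,-\varepsilon,\dots,-\varepsilon)^\top$. Let $P$ be the identity with its first row replaced by $u^\top$, and $Q$ the identity with its first column replaced by $v$. For $N\in\mathbb R^S$, we have $PNQ\in\mathbb R^S$ exactly when $u^\top Nv=0$. Let $N_0$ have off-diagonal entries $1+(K-2)\varepsilon$ in its first column and $1$ elsewhere. Then $u^\top N_0v=0$, and $PN_0Q$ is positive on $S$ for small $\varepsilon>0$.

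The $2K-1$ functionals $u^\top Nv$, $e_k^\top Nv$ and $u^\top Ne_l$, with $k,l\ge2$, are independent on $\mathbb R^S$. Otherwise some nonzero diagonal matrix would equal $xv^\top+uy^\top$. Having rank at most two, it would have a zero row, which makes $y$ a multiple of $v$. All its rows would then be multiples of $v^\top$. This is impossible, since $v$ has no zero entry.

We can therefore choose $\mathcal M^1,\dots,\mathcal M^{2K-2}$ near $N_0$ so that the system $u^\top\mathcal M^tv=0$ holds and has an invertible Jacobian in $(u_2,\dots,u_K,v_2,\dots,v_K)$. By the implicit function theorem, every nearby tuple has a nearby solution $(u,v)$. The masks $P\mathcal M^tQ$ then define a competitor that is positive on $S$ and mixes concepts. Hence $T^*(S)=2K-1$. ∎

### A2.5 Theorem 3: Sharp Threshold under Random Supports

#### Proof Sketch

Theorem 2 loses assays through rounding and through its extra slice. To avoid rounding, we assign subspaces to large groups of rows, whose equations can be divided almost evenly between $X$ and $Y$. To avoid the extra slice, we prove firmness directly. The next lemma provides the surplus that pays for the rank-one term.

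#### An Expansion Lemma

**Lemma 3.** Let $T\ge2$ and $w\le T(f-1)/2$. A generic $w$-dimensional subspace $\mathcal A\subseteq\mathbb C^f\otimes\mathbb C^T$ has the following property. For every nonzero subspace $V\subseteq\mathbb C^f$, the image of $V\otimes\mathbb C^T$ modulo $\mathcal A$ has dimension at least $\frac T2(\dim V+1)$.

*Proof.* Fix $k\ge1$, and let $\nu$ be the least integer exceeding $T(k-1)/2$. Then $\nu\ge k$. For fixed $V$ of dimension $k$, the subspaces $\mathcal A$ that meet $V\otimes\mathbb C^T$ in dimension at least $\nu$ form either an empty set or a Schubert variety of codimension
$$\nu(Tf-w-Tk+\nu)>\nu\cdot\tfrac T2(f-k)\ge k(f-k).$$
The subspaces $V$ form a family of dimension $k(f-k)$. So a generic $\mathcal A$ meets every $V\otimes\mathbb C^T$ in dimension at most $T(k-1)/2$, which is the claim. ∎

#### Full Proof of Theorem 3

If $Tq<2$, then $T|Z|<2K(K-1)$ with high probability, and Theorem 1 applies. Now let $Tq>2$. By Lemmas 1 and 2, it suffices to find one complex tuple $\mathcal M$ supported in $S$ with $L_{\mathcal M}$ firm.

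**Step 1: Cells, bands and batches.** Fix $\eta\in(0,1)$ with $\frac T2q(1-\eta)^2>1+\eta$, and put $q'=(1-\eta)q$. Let $b$ be a large constant, $w=\lceil(1+\eta)b\rceil$ and $h=\lfloor(1-\eta)b^2\rfloor$. For large $b$,
$$w\le\tfrac T2(q'b-1),\qquad\tfrac T2q'h>(b+1)+(b+1)^2,\qquad b-1\ge q'b.\tag{1}$$

Partition the rows into *cells* of $b$ or $b+1$ rows, and group the cells into *bands* of $b$ or $b+1$ cells. A band $I$ thus has between $b^2$ and $(b+1)^2$ rows. Let $w_I$ be $w$ times its number of cells, so $w_I\ge bw\ge h$. Also fix $\lfloor K/h\rfloor$ disjoint *batches* of $h$ columns.

A column is *rich* for $I$ if it has at least $q'b$ zeros in every cell of $I$. A batch is *good* for $I$ if all its columns are rich and every row of $I$ has at least $q'h$ zeros in it. By Chernoff's bound, for large $b$ a batch is good, and a column is rich, with probability at least $1-\eta/4$.

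**Step 2: Two matching properties.** With high probability, the following hold for every band $I$ and every column $j$.

- **(E1)** Each row $k\in I$ has $T$ designated *probe* columns $l$ with $C_l\cap I=\{k\}$. The other bands $I'$ can be assigned distinct batches $J(I')$ that are good for $I$, contain none of these probes, and satisfy $I'\times J(I')\subseteq S$.
- **(E2)** Each column $l\ne j$ can be assigned a band $I(l)\subseteq C_l$ for which $j$ is rich, with every band used at most $bw$ times.

We use a standard fact. Consider a bipartite graph with sides of sizes $N\le N'=\Theta(K)$ and independent edges, each of probability at least a constant $p_0>0$. It has a matching covering the smaller side with probability $1-e^{-\Omega(K)}$. Indeed, a failure of Hall's condition gives an empty $a\times(N'-a+1)$ rectangle. With $a_0=\min\{a,N'-a+1\}$, this has probability at most $(N')^{2a_0}(1-p_0)^{a_0N'/2}$, and we sum over $a$.

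For (E1), expose the rows of $I$. With probability $1-e^{-\Omega(K)}$, the probes exist and at least $(1-\eta/2)K/h$ good batches avoid them. This exceeds $K/b^2$, and hence the number of bands. The events $I'\times J\subseteq S$ concern disjoint unexposed entries, so the fact applies.

For (E2), expose column $j$. With probability $1-e^{-\Omega(K)}$, it is rich for at least $(1-\eta/3)K/(b+1)^2$ bands. For large $b$ and $K$, this exceeds $\lceil K/(bw)\rceil$. Split the other columns into that many sets of size at most $bw$, and use the fact to match these sets to bands.

A union bound over $I$ and $j$ completes this step. From now on, $S$ is fixed and satisfies (E1) and (E2).

**Step 3: A limiting system.** Our parameters are:

- a linear map $\Theta_I:\mathbb C^{w_I}\to\mathbb C^I\otimes\mathbb C^T$ for each band;
- vectors $z_{Il}\in\mathbb C^{w_I}$, required to vanish unless $I\subseteq C_l$;
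- a tuple $A'$ supported in $S$.

Define a tuple $A$, also supported in $S$, by $A_{I,l}=\Theta_Iz_{Il}$. Write $X=X^{\rm in}+X^{\rm out}$, where $X^{\rm in}$ keeps the entries whose two indices lie in the same band. If $(i,j)\in Z$ and $i\in I$, then $A_{I,j}=0$. Hence $X^{\rm in}A$ vanishes on $Z$, and
$$\lim_{\varepsilon\to0}L_{A+\varepsilon A'}(\varepsilon^{-1}X^{\rm in}+X^{\rm out},Y)=(X^{\rm in}A'+X^{\rm out}A+AY)|_Z.$$
Since firmness is open, it suffices to make this limit firm.

We have $(AY)_{I,j}=\Theta_Iy_j$ with $y_j=\sum_{l\ne j}z_{Il}Y_{lj}$. Let $Z_I$ consist of the zeros that lie in the rows of $I$ and in columns rich for $I$. The limit is firm if the following hold for all $I$ and $j$.

- **(a$_I$)** Treat the rows $X_{I,\cdot}$ and the vectors $y_j$ of the rich columns as free unknowns. The map sending them to the restriction to $Z_I$ of
$$\big((X^{\rm in}A'+X^{\rm out}A)_{I,j}+\Theta_Iy_j\big)_j\tag{2}$$
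is firm.
- **(b$_j$)** The equations $\sum_{l\ne j}z_{Il}Y_{lj}=0$, over the bands for which $j$ is rich, have only the zero solution.

These conditions are Zariski open in the parameters, so we may satisfy each separately. For (b$_j$), use (E2). Let the $z_{I(l),l}$ be standard basis vectors, distinct within each band, and set the other $z_{Il}$ to zero.

**Step 4: Parameters for (a$_I$).** Take $\Theta_I$ block diagonal, with a generic block $\Theta_G:\mathbb C^w\to\mathbb C^G\otimes\mathbb C^T$ for each cell $G\subseteq I$. Let $A'$ vanish, except that row $k\in I$ has the entries $e_1,\dots,e_T$ at its probes. For $I'\ne I$, let $A_{I',j}=a_j$ when $j\in J(I')$, and let it vanish otherwise. Since $h\le w_{I'}$, the elements $a_j\in\mathbb C^{I'}\otimes\mathbb C^T$ can be prescribed arbitrarily. We take them generic.

Fix a cell $G$. For a rich column $j$, let $H_j\subseteq G$ be the rows where column $j$ has a zero, so that $|H_j|\ge q'b$. By (1), the restriction of $\Theta_G$ to these rows is injective, and its image $\mathcal A_j$ satisfies Lemma 3. Let $\pi_j$ denote restriction to $H_j$ followed by reduction modulo $\mathcal A_j$.

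Suppose that (2) equals some $W\in\mathcal C(Z_I)$ on $Z_I$. We show that all unknowns belonging to $G$ vanish.

**Step 5: Entries between bands.** Fix $I'\ne I$, and put $J=J(I')$ and $\Xi=X_{G,I'}$. Then
$$\pi_j(\Xi a_j)=\pi_j(W_{H_j,j})\qquad(j\in J).\tag{3}$$
For $k\ge1$, consider the pairs consisting of a matrix $\Xi$ of rank $k$ and an element of $\mathcal C(Z\cap(G\times J))$. They form a family of dimension at most
$$k(|G|+|I'|)+|G|+h\le(k+1)(|G|+|I'|).$$

Fix one such pair, and let $U$ be the column space of $\Xi$. Choose a set $G_0$ of $k$ rows on which $U$ projects isomorphically. The restriction of $U$ to $H_j$ has dimension at least $|G_0\cap H_j|$. As $a_j$ varies, $\Xi a_j$ ranges over $U\otimes\mathbb C^T$. By Lemma 3, the tuples $(a_j)_{j\in J}$ satisfying (3) therefore form an empty set or an affine space of codimension
$$\sum_{j\in J}\dim\pi_j(U\otimes\mathbb C^T)\ \ge\ \frac T2\sum_{j\in J}\Big(|G_0\cap H_j|+\mathbf 1\{G_0\cap H_j\ne\emptyset\}\Big)\ \ge\ \frac T2\,q'h\,(k+1).$$
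The last inequality holds because every row of $G_0$ has at least $q'h$ zeros in $J$.

By (1), this codimension exceeds the dimension of the family of pairs. So for generic $(a_j)$, system (3) has no solution with $\Xi\ne0$. There are finitely many choices of $G$, $I'$ and $k$, so one generic choice works for all of them.

**Step 6: The remaining unknowns.** Fix a row $k\in I$. Its probes are rich by (1), and they all have $H_j=G\setminus\{k\}$, so they share one map $\pi=\pi_j$. Put $x=X_{G\setminus\{k\},k}$. At the $s$-th probe, $\pi(x\otimes e_s)$ equals the image under $\pi$ of the corresponding column of $W$. These positions fill a rectangle, so those $T$ columns of $W$ span at most a line. If $x\ne0$, Lemma 3 says that the vectors $\pi(x\otimes e_s)$ span a space of dimension $T\ge3$. Hence $x=0$.

All of $X_{G,\cdot}$ now vanishes. For a rich column $j$, the element $W_{H_j,j}$ therefore lies in $\mathcal A_j$, and it has the form $x'\otimes e_t$. Lemma 3, applied to the span of $x'$, gives $x'=0$. Since $\Theta_G$ restricted to $H_j$ is injective, the block of $y_j$ belonging to $G$ vanishes too. This proves (a$_I$), and with it the theorem. ∎

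## A3 Limitations

The results concern population distributions with known assay labels, known concept dimensions and log-linear selection. They hold for generic weights; identical masks, for example, reduce to the non-identifiable single-assay case. We use exact $\ell_0$ minimality, and we give no recovery algorithm, finite-sample bound or experiment. Theorem 3 leaves the boundary $Tq=2$ open. We also do not know whether $T>\rho_M+\rho_P$ suffices for every antichain support, which would remove the separate rounding in Theorem 2.
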